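\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumerate,algorithm,booktabs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{col}{Corollary}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{P}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\spt}{\operatorname{spt}}
\newcommand{\NB}{\operatorname{NB}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vt}{\vartheta}

\begin{document}

\title{\bf The Computational Cost of Heterogeneous Overdispersion in Sparse Count Data Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study negative binomial regression in which the mean and the dispersion are both log-linear in $p$ Gaussian covariates. Each coefficient vector has at most $s$ nonzero entries, all bounded, and norm at most $R$. We show that the minimax squared error is of order $Rs\log p/n$ once $n\gtrsim Rs\log p$, and we construct a polynomial-time estimator that attains it once $n\gtrsim R^3s\log p$. The extra factor $R^2$ is unavoidable for statistical query algorithms and low-degree polynomials, up to logarithms. It disappears, up to a logarithm, when either coefficient vector is known. For coefficients of order one, and ignoring logarithms, variable selection therefore takes $s^{3/2}$ observations statistically and $s^{5/2}$ computationally. The algorithm rests on a new inequality: in every important direction, some threshold of the count has covariance with the covariates of order at least the squared probability of a nonzero count.
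\end{abstract}

\section{Introduction}

Counts with a variance above their mean arise throughout biology, economics and the health sciences, and negative binomial regression (NBR) is the standard model for them. When there are more covariates than observations, penalized NBR with a given dispersion parameter is a convex problem with a well developed theory \citep{zhang2022}. The dispersion itself often depends on the covariates, however. Heterogeneous negative binomial regression (HNBR) allows for this through a second log-linear regression \citep{hilbe2011}.

\citet{li2021} introduced a double $\ell_1$-penalized estimator for high-dimensional HNBR. Their aim was to select variables in both regressions, at the minimax rate and with little computation. Two obstacles remain. First, their oracle inequality assumes bounded linear predictors, and its constants are exponential in the bound. With $s$ coefficients of order one the predictors have size $\sqrt s$, so the inequality gives no information unless $s$ is very small. Second, it concerns a global minimizer, and the loss is not convex. For example, the loss at a zero count is a bounded, nonconstant function of the log-dispersion. The recent bounds of \citet{huang2026} for covariate-dependent dispersion also truncate both predictors. As far as we know, no sample size polynomial in the signal strength has been established for HNBR.

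This paper determines the cost of modelling the dispersion, under the Gaussian design used in the simulations of \citet{li2021}. Let $R$ bound the norms of the two coefficient vectors. There are two thresholds,
\[
n_{\rm stat}=Rs\log p,\qquad n_{\rm comp}=R^3s\log p .
\]
Above $n_{\rm stat}$ the minimax squared error is of order $Rs\log p/n$. Above $n_{\rm comp}$ a polynomial-time estimator attains this rate, whatever the angle between the two vectors and the ratio of their norms. Up to logarithms, no estimator is consistent below $n_{\rm stat}$, and statistical query algorithms and low-degree polynomials fail below $n_{\rm comp}$. These two classes provide the usual evidence for computational hardness. We do not prove hardness for all polynomial-time algorithms.

The gap comes from having two regressions. A count is likely to be zero when its mean $\mu$ is small, and also when its dispersion parameter $k$ is small. If the covariates that raise $\mu$ also lower $k$, the nonzero counts lie in a thin slab. They are very informative, but they carry almost no first-moment signal.

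The closest work outside count regression is as follows. \citet{hsu2024} determine the effect of the signal strength in logistic regression with a Gaussian design. For Gaussian index models, \citet{damian2024,damian2025} and, in the sparse case, \citet{chen2026} describe computational gaps through the first Hermite order that is informative about the index. For any fixed HNBR this order is one, so the gap found here does not appear at the level of their exponents. Our lower bounds use the Hermite expansion of \citet{damian2024}, the query argument of \citet{feldman2017} and the low-degree method described by \citet{kunisky2019}. The slab plays the role of the negative spike in \citet{kelner2024} and \citet{buhai2024}. There the design is ill-conditioned, whereas ours is isotropic. \citet{compton2026} prove query lower bounds for a different problem, heteroskedastic linear regression. Our algorithm borrows inverse regression \citep{li1991}, localization by Gaussian rejection sampling \citep{dks2018} and the iterative approximation of an index space \citep{dikz2025}. The main new step is Theorem~\ref{thm:first}, which shows that no HNBR has a weaker first-moment signal than the slab.

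Section 2 defines the model and the estimator, and Section 3 states the main results. Section 4 works out the case of coefficients of order one. Section 5 concludes, and the Appendix contains all proofs.

\section{Localized estimation for HNBR}

\subsection{Heterogeneous overdispersed count data regressions}

We write $\NB(\mu,k)$ for the distribution with mass function
\[
\frac{\Gamma(k+y)}{\Gamma(k)\,y!}\Big(\frac{\mu}{k+\mu}\Big)^y\Big(\frac{k}{k+\mu}\Big)^k,\qquad y=0,1,\ldots
\]
It is the Poisson distribution with random mean $\mu G_k/k$, where $G_k$ is a gamma variable with shape $k$ and scale one. We observe $n$ independent copies of $(X,Y)$, where
\begin{equation}\label{model}
X\sim N(0,\Sigma),\qquad Y\mid X\sim\NB\big(e^{X^\top\theta^{*(1)}},\,e^{X^\top\theta^{*(2)}}\big).
\end{equation}
Fix $K\ge1$. The $p\times p$ matrix $\Sigma$ is known and has eigenvalues in $[1/K,K]$. We regard $\theta=(\theta^{(1)},\theta^{(2)})$ as a $p\times2$ matrix with entrywise norms. We assume that $\theta^*$ belongs to
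\[
\Theta=\big\{\theta:\ |\spt(\theta^{(l)})|\le s,\ \|\theta^{(l)}\|_2\le R,\ \|\theta^{(l)}\|_\infty\le K,\ l=1,2\big\},
\]
where $\spt$ denotes the support, $2\le s\le p$ and $1\le R\le K\sqrt s$. A larger $R$ would not enlarge $\Theta$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $K$ and may change between occurrences.

Let $\mathcal T_m$ keep the $m$ entries of a vector that are largest in absolute value. Let $\Pi$ act on each column of a matrix by applying $\mathcal T_s$, clipping to $[-K,K]$ and projecting on the ball of radius $R$. The first operation at most doubles the distance to a point of $\Theta$, and the other two do not increase it. Hence
\begin{equation}\label{proj}
\Pi(\vt)\in\Theta,\qquad\|\Pi(\vt)-\theta^*\|_2\le2\|\vt-\theta^*\|_2 .
\end{equation}

\subsection{Box samples and strip samples}

Given a matrix $A$ with $p$ rows, retain each observation independently with probability $\exp(-\|A^\top X\|_2^2/2)$. The retained observations follow (\ref{model}) with covariance $\Omega^{-1}$, where
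\[
\Omega=\Sigma^{-1}+AA^\top .
\]
The retention probability is $\det(I+A^\top\Sigma A)^{-1/2}$. Under the new law, $\sd(w^\top X)\le\sqrt K\|w\|_2$ for every $w$, and $\sd(w^\top X)\le1$ if $w$ is a column of $A$.

Let $\varepsilon\in(0,1)$ be a small constant, fixed after Lemma~\ref{lem:geom}. For a candidate $\vt\in\Theta$ and a width $r\in[\varepsilon,2R]$ we use two subsamples.

The \emph{box sample} $(\vt,r)$ takes $A=\vt/r$. Its retention probability is at least $cr^2/R^2$.

The \emph{strip sample} $(\vt,r)$ takes $A=\vt^{(2)}/r$ and then keeps only observations with $b^\top X\ge0$. Here $b=\vt^{(1)}$, or $b=e_1$ if $\vt^{(1)}=0$. Its retention probability is at least $cr/R$. In this sample we thin each count to $Y'\sim\operatorname{Binomial}(Y,e^{-X^\top\vt^{(1)}})$. Thinning preserves the dispersion, so
\begin{equation}\label{thin}
Y'\mid X\sim\NB\big(e^{X^\top\Delta},\,e^{X^\top\theta^{*(2)}}\big),\qquad\Delta=\theta^{*(1)}-\vt^{(1)} .
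\end{equation}

Moments of a strip sample can be inverted exactly. Put $\sigma^2=b^\top\Omega^{-1}b$, and let $\varrho=\phi/\Phi$ be the ratio of the standard normal density to its distribution function. For a coordinate $j$ define
\begin{gather*}
F_j=\big(1,\ b^\top X/\sigma,\ (\Omega X)_j\big),\qquad
\zeta_j(w)=\big(w^\top\Omega^{-1}w,\ w^\top\Omega^{-1}b/\sigma,\ w_j\big),\\
\Psi_j(z)=2e^{z_1/2}\Phi(z_2)\,\big(1,\ z_2+\varrho(z_2),\ z_3+\varrho(z_2)b_j/\sigma\big).
\end{gather*}
The first coordinate of $\Psi_j(\zeta_j(w))$ equals $\E e^{w^\top X}$. Differentiating in $w$ gives $\E[e^{w^\top X}F_j]=\Psi_j(\zeta_j(w))$. The first two factorial moments of $\NB(\mu,k)$ are $\mu$ and $\mu^2+\mu^2/k$, so
\begin{equation}\label{moments}
\begin{aligned}
\E[Y'F_j]&=\Psi_j(\zeta_j(\Delta)),\\
\E[Y'(Y'-1)F_j]&=\Psi_j(\zeta_j(2\Delta))+\Psi_j\big(\zeta_j(2\Delta-\theta^{*(2)})\big).
\end{aligned}
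\end{equation}
The function $x+\varrho(x)$ is the mean of $N(x,1)$ conditioned to be positive. Its derivative is the corresponding variance, and its range is $(0,\infty)$. Thus $\Psi_j$ is a diffeomorphism from $\mathbb R^3$ onto $(0,\infty)^2\times\mathbb R$.

\subsection{The estimator}

Split the data into three equal parts. Algorithm~\ref{alg:list} uses the first part to produce a short list of candidates. Algorithm~\ref{alg:est} uses the other two to turn a list into an estimator. Quantities that are undefined, such as averages over an empty subsample, may be set arbitrarily.

\begin{algorithm}[ht]
\caption{A short list of candidates}\label{alg:list}
Start with $\mathcal L=\{0\}$ and $r=2R$. While $r>\varepsilon$, do the following.
\begin{enumerate}
\item Take a fresh block of $\lceil CR^2rs\log p\rceil$ observations.
\item For each $\vt\in\mathcal L$, form the box sample $(\vt,r)$ of this block, of size $N$, and compute the at most $N+1$ distinct vectors
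\[
\widehat m_y=\mathcal T_{2s}\Big(\frac1N\sum_{i=1}^N\one\{Y_i>y\}\,\Omega X_i\Big),\qquad y=0,1,\ldots
\]
Let $m'$ be the longest of them and $m''$ the one farthest from the line spanned by $m'$. Put $V=\operatorname{span}(m',m'',\vt^{(1)},\vt^{(2)})$.
\item Replace $\vt$ by the points $\Pi(\vt+h)$, where $h$ runs over an $(r/8)$-net of bounded size of the ball of radius $r$ in $V\times V$. When all candidates have been replaced, halve $r$.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Selection and refinement from a finite list $\mathcal L\subset\Theta$}\label{alg:est}
\begin{enumerate}
\item For each $\vt\in\mathcal L$, form the strip sample $(\vt,\varepsilon)$ of the second part. Select the $\vt$ for which the empirical distribution of $Y'$ is closest to $\NB(1,1)$ in Kolmogorov distance.
\item Form the strip sample $(\vt,\varepsilon)$ of the third part. For each $j$, estimate the two left sides of (\ref{moments}) by coordinatewise medians of means $\widehat M_{1j},\widehat M_{2j}$, using $\lceil C\log p\rceil$ blocks.
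\item Compute $z=\Psi_j^{-1}(\widehat M_{1j})$ and $z'=\Psi_j^{-1}\big(\widehat M_{2j}-\Psi_j(4z_1,2z_2,2z_3)\big)$. Put $\widetilde\theta^{(1)}_j=\vt^{(1)}_j+z_3$ and $\widetilde\theta^{(2)}_j=2z_3-z_3'$.
\item With $\lambda=C\sqrt{R\log p/n}$, return the soft-thresholded estimator
\[
\widehat\theta=\operatorname*{argmin}_\theta\Big\{\tfrac12\|\theta-\widetilde\theta\|_2^2+\lambda\|\theta^{(1)}\|_1+\lambda\|\theta^{(2)}\|_1\Big\}.
\]
\end{enumerate}
\end{algorithm}

In statements about running time we count real arithmetic operations. Evaluating the scalar functions above, inverting $x+\varrho(x)$ and drawing a binomial variable each count as one operation.

\section{Main results}

\subsection{A first-moment inequality}

Inverse regression can miss a direction because the effects of the mean and the dispersion cancel. Our first theorem limits this cancellation, uniformly over all coefficient vectors.

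\begin{theorem}\label{thm:first}
For every $\delta>0$ there is $c_\delta>0$ with the following property. Let $(S,T,U)$ be a centered Gaussian vector, possibly degenerate, with $\var(U)\le1$. Given this vector, let $Y\sim\NB(e^S,e^T)$, and put $\pi=\pr(Y>0)$. If
\begin{equation}\label{important}
|\cov(U,S)|+|\cov(U,T)|\ge\delta\max\{1,\sd(S),\sd(T)\},
\end{equation}
then
\[
\sup_{y\ge0}\big|\E[U\one\{Y>y\}]\big|\ge c_\delta\,\pi^2 .
\]
Moreover, $\pi\ge c/\max\{1,\sd(S)\}$ always holds, with an absolute constant $c$.
\end{theorem}

\begin{rem}
The exponent is sharp. If $S=-T=RU$ with $U$ standard normal, then $\pi\asymp1/R$ and the supremum is of order $1/R^2$. The sampling error of a sparse first moment is about $\sqrt{\pi s\log p/n}$. It falls below $\pi^2$ when $n\gtrsim\pi^{-3}s\log p$, which explains $n_{\rm comp}$.
\end{rem}

\subsection{$\ell_2$-estimation error and variable selection}

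\begin{theorem}\label{thm:upper}
In each of the cases below, for every $\theta^*\in\Theta$ and with probability at least $1-1/p$, Algorithm~\ref{alg:est} satisfies $\spt(\widehat\theta^{(l)})\subseteq\spt(\theta^{*(l)})$ for $l=1,2$, and
\begin{equation}\label{rate}
\|\widehat\theta-\theta^*\|_\infty^2\le C\frac{R\log p}{n},\qquad
\|\widehat\theta-\theta^*\|_2^2\le C\frac{Rs\log p}{n}.
\end{equation}
\begin{enumerate}[(i)]
\item $n\ge CRs\log p$, and $\mathcal L\subset\Theta$ is a minimal $\varepsilon$-net of $\Theta$.
\item $n\ge CR^3s\log p$, and $\mathcal L$ is given by Algorithm~\ref{alg:list}.
\item $n\ge CRs\log p\,\log(eR)$, one column of $\theta^*$ is known, and $\mathcal L$ is given by the variant of Algorithm~\ref{alg:list} described in the proof.
\end{enumerate}
In cases (ii) and (iii) the running time is polynomial in $n$ and $p$.
\end{theorem}

\begin{rem}
The theorem needs no initial estimate and no bound on the counts or the linear predictors. Case (iii) includes the homogeneous model $\theta^{*(2)}=0$.
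\end{rem}

For all lower bounds we fix $\eta>0$, allow constants to depend on it, and assume
\begin{equation}\label{regime}
\Sigma=I,\qquad p\ge s^{2+\eta},\qquad p\ge C .
\end{equation}
We write $\kappa=\eta/(2+\eta)$, so that $s^2/p\le p^{-\kappa}$. The next theorem shows that the $\ell_2$ rate in (\ref{rate}) is optimal, and that the sample size in case (i) is optimal up to $\log(eR)$.

\begin{theorem}\label{thm:minimax}
Assume (\ref{regime}), and let $\widehat\theta$ be any estimator.
\begin{enumerate}[(i)]
\item For some $\theta^*\in\Theta$, with probability at least $1/2$,
$\|\widehat\theta-\theta^*\|_2^2\ge c\min\{1,Rs\log p/n\}$.
\item If $n\le cRs\log p/\log(eR)$, then for some $\theta^*\in\Theta$, with probability at least $1/2$, $\|\widehat\theta-\theta^*\|_2\ge R/2$.
\end{enumerate}
\end{theorem}

\subsection{Computational lower bounds}

Let $\mathcal V$ be the set of vectors with $s$ entries equal to $s^{-1/2}$ and all other entries zero. For $v\in\mathcal V$, let $P_v$ be the law of $(X,Y)$ when $\theta^*$ equals
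\[
\theta_v=(Rv,-Rv)\in\Theta .
\]
Let $Q$ have the same two marginals, with $X$ and $Y$ independent. It does not depend on $v$. Testing $Q^n$ against the uniform mixture $\overline P$ of the laws $P_v^n$ amounts to asking whether any of the covariates is relevant.

A \emph{statistical query algorithm} adaptively chooses functions $g(X,Y)\in[0,1]$. If $m=\E g$, the oracle $\mathrm{VSTAT}(n)$ may return any number within $\max\{1/n,\sqrt{m(1-m)/n}\}$ of $m$. This models the accuracy of $n$ observations \citep{feldman2017}. A statistic has \emph{degree at most $D$} if, for each fixed $(Y_1,\ldots,Y_n)$, it is a polynomial of degree at most $D$ in the covariates. Its dependence on the counts is unrestricted.

\begin{theorem}\label{thm:hard}
Assume (\ref{regime}).
\begin{enumerate}[(i)]
\item Let $d$ be an integer with $8/\kappa\le d\le s/2$, and let $n\le cR^3s/d^2$. Consider any randomized algorithm that makes at most $p^{\kappa d/4}$ queries to $\mathrm{VSTAT}(n)$. For some $v\in\mathcal V$ and some valid oracle for $P_v$, its output satisfies $\|\widehat\theta-\theta_v\|_2\ge R/2$ with probability at least $1-C/p$.
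\item Let $1\le D\le cs$ and $n\le cRs\log p\,\min\{R^2,s/D\}$. Every $F\in L^2(Q^n)$ of degree at most $D$ satisfies
\[
|\E_{\overline P}F-\E_{Q^n}F|\le Cp^{-\kappa/4}\sqrt{\var_{Q^n}(F)} .
\]
\end{enumerate}
\end{theorem}

\begin{rem}
For $D\le s/R^2$, the sample size in part (ii) matches Theorem~\ref{thm:upper}(ii) up to a constant. For $D=\log^2p$ it matches up to a factor $\log^2p$ at every $R$. The transition is abrupt. Below a small multiple of $R^3s$, polynomially many queries leave a squared error of order $R^2$. At $n=CR^3s\log p$, our estimator has squared error of order $R^{-2}$.
\end{rem}

\section{An example: coefficients of order one}

In the simulations of \citet{li2021} the nonzero coefficients have absolute values between $1/2$ and $2$, and $s=3$. The following corollary describes this setting as $s$ grows.

\begin{col}\label{col:unit}
Suppose that each column of $\theta^*$ has at most $s$ nonzero entries, with absolute values in $[1/K,K]$. Then the sample sizes in Table~\ref{tab} are sufficient or necessary, up to constants, for recovering both supports exactly with probability at least $1-1/p$. The necessary conditions assume (\ref{regime}). The query bound applies to algorithms with at most $p^A$ queries, for any fixed $A$ and all large $s$, with a constant that depends on $A$.
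\end{col}

\begin{table}[ht]
\centering
\caption{Sample sizes for variable selection with coefficients of order one.}\label{tab}
\medskip
\begin{tabular}{lcc}
\toprule
Procedure & Sufficient & Necessary\\
\midrule
Unrestricted & $s^{3/2}\log p$ & $s^{3/2}\log p/\log s$\\
Polynomial time & $s^{5/2}\log p$ & \\
Polynomially many statistical queries & & $s^{5/2}$\\
Polynomial time, one column known & $s^{3/2}\log p\,\log s$ & \\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and future study}

We have found the minimax rate of sparse HNBR with its exact dependence on the signal strength, together with a polynomial-time estimator that attains it. That estimator needs $R^2$ times more observations than exhaustive search, and the query and low-degree bounds indicate that this factor is intrinsic to fitting both regressions.

Our results use a Gaussian design with known covariance and, as in the simulations of \citet{li2021}, no intercepts. The constants in Theorems~\ref{thm:first} and \ref{thm:upper} come from compactness arguments and are not explicit. We have not studied the algorithms numerically. It would be useful to know whether the double lasso, started from a suitable point, succeeds at $n_{\rm comp}$. A reduction from a standard hardness conjecture would extend Theorem~\ref{thm:hard} to all polynomial-time algorithms.

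\appendix
\section{Proofs}

We begin with four elementary facts.

\begin{lemma}\label{lem:nb}
Let $Y\sim\NB(e^S,e^T)$, where $S$ and $T$ are real numbers.
\begin{enumerate}[(a)]
\item $\pr(Y>0)$ has positive, bounded, continuous partial derivatives in $S$ and $T$. Also,
\[
\pr(Y>0)\le-\log\pr(Y=0)\le\min\{e^S,\ e^T(1+|S|+|T|)\}.
\]
\item Let $\ell\to\infty$ and $S/\ell\to x\in\mathbb R$. If $x<0$ or $T+\log\ell\to-\infty$, then $\pr(Y>0)\to0$. If $x>0$ and $T+\log\ell\to\infty$, then $\log(1+Y)/\ell\to x$ in probability.
\item If $g$ is eventually constant, then $\partial_S\E g(Y)=\E[Y\nabla g(Y)]$, where $\nabla g(y)=g(y)-g(y-1)$.
\item Let $\omega$ be a locally finite signed measure on $\mathbb R$ with $\int e^u\,d|\omega|<\infty$. If $\int e^{ju-e^u}\,d\omega(u)=0$ for all integers $j\ge1$, then $\omega=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\mu=e^S$, $k=e^T$ and $J=-\log\pr(Y=0)=k\log(1+\mu/k)$. Both $\partial_SJ$ and $\partial_TJ$ are positive, and they sum to $J$. This and the inequality $\log(1+e^u)\le\min\{e^u,1+|u|\}$ give (a), which implies the first claim in (b). For the second claim, fix $\epsilon>0$. Markov's and Chernoff's inequalities give
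\[
\pr(G_k/k>e^{\epsilon\ell})\le e^{-\epsilon\ell},\qquad
\pr(G_k/k<e^{-\epsilon\ell})\le e^{k(1-\epsilon\ell)} .
\]
Both bounds tend to zero because $k\ell\to\infty$. The Poisson mean is therefore $e^{\ell(x+o_{\pr}(1))}$, and the claim follows. Part (c) is the identity $\lambda\partial_\lambda\E g(Y)=\E[Y\nabla g(Y)]$ for a Poisson variable, averaged over $G_k$. In (d), the Laplace transform $z\mapsto\int e^{-ze^u}e^u\,d\omega$ is analytic for $\operatorname{Re}z>0$, and it vanishes at $z=1$ together with all its derivatives.
\end{proof}

\noindent\textbf{The proof of Theorem \ref{thm:first}.}

\begin{proof}
Write $a=\sd(S)$ and $\tau=\sd(T)$. By Lemma~\ref{lem:nb}(a) and the symmetry $(S,T)\mapsto(-S,-T)$,
\[
\pi\ge c\,\pr(|S|\le1,\ T\ge0)\ge\tfrac c2\,\pr(|S|\le1).
\]
This proves the last assertion.

Suppose that the main assertion fails. Then there is a sequence of laws satisfying (\ref{important}) along which the supremum is $o(\pi^2)$. We suppress the index and pass to subsequences whenever needed, so that all scalar parameters below converge in $[-\infty,\infty]$. Gaussian vectors with convergent covariances are realized as linear images of one fixed Gaussian vector, so they converge almost surely. Summation by parts gives
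\begin{equation}\label{small}
\E[Ug(Y)]=o(\pi^2)
\end{equation}
for every sequence of functions $g$ with $g(0)=0$ and uniformly bounded total variation. Put $\tilde S=S/a$, $\tilde T=T/\tau$ and $\rho=\cov(\tilde S,\tilde T)$. If $a$ or $\tau$ is zero, the corresponding standardized variable is taken to be an independent standard normal. There are four cases.

\medskip
\emph{(i). Both $a$ and $\tau$ are bounded.}
In the limit $\E[U\one\{Y>y\}]=0$ for all $y$, and $Y$ has all moments. Hence $0=\E[UY]=\cov(U,S)\,\E e^S$, so $\cov(U,S)=0$. It follows that
\[
0=\E[UY(Y-1)]=\E[U(e^{2S}+e^{2S-T})]=-\cov(U,T)\,\E e^{2S-T}.
\]
This contradicts (\ref{important}).

\medskip
\emph{(ii). $a$ is bounded and $\tau\to\infty$.}
In the limit, $Y$ is Poisson with mean $e^S\one\{\tilde T>0\}$, and $\E[U\one\{Y=j\}]=0$ for all $j\ge1$. Apply Lemma~\ref{lem:nb}(d) to $\omega(du)=\E[U\one\{\tilde T>0\};S\in du]$. We obtain $\E[U\one\{\tilde T>0\}]=0$, and so $\cov(U,\tilde T)=0$. But (\ref{important}) gives $|\cov(U,\tilde T)|\ge\delta$ in the limit.

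\medskip
In the remaining cases $a\to\infty$. Let $h=\lim(\log a)/\tau\in[0,\infty]$ and $\rho_0=\lim\rho$.

\medskip
\emph{(iii). $a\to\infty$ and $(h,\rho_0)\ne(0,-1)$.}
The quantity $T+\log a$ tends to $+\infty$ where the limit of $\tilde T$ exceeds $-h$, and to $-\infty$ where it is below $-h$. Take $g(y)=\psi(\log(1+y)/a)$ with $\psi\in C_c^\infty(0,\infty)$. Lemma~\ref{lem:nb}(b) and (\ref{small}) give, in the limit,
\begin{equation}\label{wedge}
\E[U\one\{\tilde T>-h\}\mid\tilde S=x]=0\quad\text{for almost all }x>0 .
\end{equation}
Let $c_1=\cov(U,\tilde S)$. If $h=\infty$ or $|\rho_0|=1$, the left side equals $c_1x$ for small $x>0$, so $c_1=0$. When $h=\infty$ we also have $\tau/a\to0$, and when $|\rho_0|=1$ we also have $\cov(U,\tilde T)=\pm c_1=0$. Either way (\ref{important}) fails.

Otherwise write $\tilde T=\rho_0\tilde S+(1-\rho_0^2)^{1/2}Z$ and $c_2=\cov(U,Z)$. Then (\ref{wedge}) reads
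\[
c_1x\,\Phi(z_x)+c_2\,\phi(z_x)=0,\qquad z_x=\frac{h+\rho_0x}{(1-\rho_0^2)^{1/2}} .
\]
Letting $x\downarrow0$ gives $c_2=0$, and then $c_1=0$. Again (\ref{important}) fails.

\medskip
\emph{(iv). $a\to\infty$, $\tau/\log a\to\infty$ and $\rho\to-1$.}
Here the nonzero counts lie in a thin set, which we magnify. Write
\[
T=\chi(\nu Z-S),\qquad\chi=|\rho|\tau/a,\qquad\nu=a\sqrt{1-\rho^2}/|\rho|=o(a),
\]
where $Z$ is standard normal and independent of $S$. Define
\[
\ell=1+\nu+\chi^{-1}\log_+(1/\chi),\qquad M=\chi\ell .
\]
Since $\tau/\log a\to\infty$, we have $\ell=o(a)$. Also $M\ge\chi+\log_+(1/\chi)\ge1$, and $\ell=M/\chi\le Me^M$.

Condition on $S=\ell x$ and $Z=z$, and apply Lemma~\ref{lem:nb}(a). For $x\le0$ the probability of $Y>0$ is at most $e^x$. For $x\ge\max\{4,2|z|\}$ we have $-2Mx\le T\le-Mx/2$, so this probability is at most $4Mxe^{M-Mx/2}\le Ce^{-x/8}$. Thus, for all $x$ and $z$,
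\begin{equation}\label{envelope}
\pr(Y>0\mid x,z)\le Ce^{-|x|/8+|z|/4}.
\end{equation}
For an integrable variable $W$, the change of variables gives
\begin{equation}\label{blow}
\frac a\ell\,\E W=\iint\E[W\mid x,z]\,\phi(\ell x/a)\,\phi(z)\,dx\,dz,
\end{equation}
and $\phi(\ell x/a)\to\phi(0)$. In particular $\pi=O(\ell/a)$. The envelope (\ref{envelope}) justifies every limit of (\ref{blow}) taken below.

Write $\E[U\mid S,Z]=c_1S/a+c_2Z$, where $|c_1|,|c_2|\le1$. As $\rho\to-1$, condition (\ref{important}) implies $|c_1|\ge\delta/2-o(1)$. Let $g$ be eventually constant with $g(0)=0$, and put $G(S,T)=\E[g(Y)\mid S,T]$. Gaussian integration by parts gives
\[
\E[ZG]=\chi\nu\,\E\partial_TG,\qquad\E[SG]=a^2(\E\partial_SG-\chi\,\E\partial_TG).
\]
Eliminating $\E\partial_TG$ and using Lemma~\ref{lem:nb}(c), we get
\[
a\,\E[Ug(Y)]=(c_1-c_2\nu/a)\,\E[Sg(Y)]+c_2\nu a\,\E[Y\nabla g(Y)].
\]
The first coefficient is bounded away from zero. By (\ref{small}) the left side is $o(\ell^2/a)$. Hence there are numbers $\gamma$, not depending on $g$, such that
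\begin{equation}\label{dependence}
\mathcal A(g)-\gamma\,\mathcal B(g)\to0,\qquad
\mathcal A(g)=\frac a{\ell^2}\E[Sg(Y)],\qquad\mathcal B(g)=a\,\E[Y\nabla g(Y)].
\end{equation}
In each subcase below, both functionals converge and the limit of $\mathcal B$ is nonzero. So $\gamma$ has a finite limit, and the limiting functionals are proportional. We show that this is impossible.

\emph{Subcase 1: $\ell\to\infty$.} Then $M\to\infty$. Let $\nu/\ell\to\nu_0\in[0,1]$. Since $|\log\ell-\log_+(1/\chi)|\le\log M$, we have $(\log\ell)/M\to1-\nu_0$. Therefore
\[
T+\log\ell=M\{1-\nu_0+\nu_0z-x+o(1)\}.
\]
Let $\mathcal N$ be the law $N(1-\nu_0,\nu_0^2)$, and put $w(x)=\mathcal N((x,\infty))$. Take $g(y)=\psi(\log(1+y)/\ell)$ with $\psi\in C_c^\infty(0,\infty)$. By the mean value theorem, $\ell y\nabla g(y)-\psi'(\log(1+y)/\ell)$ tends to zero uniformly in $y$, and it vanishes at $y=0$. Lemma~\ref{lem:nb}(b) now gives
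\[
\mathcal A(g)\to\phi(0)\int x\psi(x)w(x)\,dx,\qquad
\mathcal B(g)\to\phi(0)\int\psi'w\,dx=\phi(0)\int\psi\,d\mathcal N .
\]
So the nonzero measure $xw(x)\,dx$ is a multiple of $\mathcal N$ on $(0,\infty)$. This is false if $\nu_0=0$, because $\mathcal N$ is then a point mass. It is false if $\nu_0>0$, because the density of $\mathcal N$ is positive at zero.

When $\ell$ is bounded, $\nu\to\nu_1<\infty$ and $\chi\to\chi_1\in(0,\infty]$. Let $\E_\infty$ denote integration with respect to Lebesgue measure for $S$, the normal law for $Z$ and the limiting conditional law of $Y$. Then (\ref{dependence}) gives a finite $\gamma_1$ such that
\begin{equation}\label{flat}
\E_\infty[Sg(Y)]=\gamma_1\,\E_\infty[Y\nabla g(Y)]
\end{equation}
for all eventually constant $g$ with $g(0)=0$.

\emph{Subcase 2: $\ell$ is bounded and $\chi_1<\infty$.} Take $g_j(y)=\min\{y,j\}$. Then $0\le y\nabla g_j\le g_j$, and $\E[g_j(Y)\mid S,Z]$ increases to $e^S$ as $j\to\infty$. With $L=|\gamma_1|+1$, identity (\ref{flat}) implies
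\[
\E_\infty g_j(Y)\le\E_\infty[(L-S)g_j(Y)]\le\int_{-\infty}^L(L-u)e^u\,du=e^L .
\]
But the left side increases to $\int e^u\,du=\infty$.

\emph{Subcase 3: $\ell$ is bounded and $\chi_1=\infty$.} The limiting $Y$ is Poisson with mean $e^S\one\{S<\nu_1Z\}$. Now let $\mathcal N=N(0,\nu_1^2)$ and $w(u)=\mathcal N((u,\infty))$. Take $g(y)=\one\{y=j\}$ in (\ref{flat}), and integrate the right side by parts. This shows that $uw(u)\,du-\gamma_1\mathcal N(du)$ satisfies the hypotheses of Lemma~\ref{lem:nb}(d), so it is zero. That is impossible, because $uw(u)\,du$ has infinite total variation.
\end{proof}

In the next three lemmas, ``with high probability'' means with probability at least $1-p^{-A}$. The fixed exponent $A$ can be made as large as needed by increasing the constants. A binomial variable with mean $m$ lies in $[m/2,2m]$ except with probability $2e^{-m/8}$. We use this for all subsample sizes, and then condition on those sizes. The first lemma justifies the selection step.

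\begin{lemma}\label{lem:geom}
There are absolute constants $d_0,\varepsilon_0\in(0,1)$ and $C_0$ with the following property. Let $(S,T,Z)$ be centered Gaussian with $\var(Z)=1$. Given this vector, let $Y'\sim\NB(e^S,e^T)$. Let $d$ be the Kolmogorov distance between $\NB(1,1)$ and the law of $Y'$ given $Z\ge0$. Then
\[
\sd(S)\vee\sd(T)\le\varepsilon_0\ \Rightarrow\ d\le d_0,\qquad
d\le3d_0\ \Rightarrow\ \sd(S)\vee\sd(T)\le C_0 .
\]
\end{lemma}

\begin{proof}
Once $d_0$ is fixed, the first implication follows from continuity. If no $d_0$ and $C_0$ satisfy the second, there is a sequence with $d\to0$ and $\sd(S)\vee\sd(T)\to\infty$.

The mass of $\NB(\mu,k)$ at one is at most $\min\{\mu,k\}(1+\mu/k)^{-k}$. This tends to zero uniformly in $k$ as $\mu\to0$. It also does so as $\mu\to\infty$. Indeed, on the ranges $k\le\epsilon$, $\epsilon\le k\le2$ and $k\ge2$ it is at most $\epsilon$, $2(1+\mu/\epsilon)^{-\epsilon}$ and $\mu(1+\mu/2)^{-2}$ respectively. So $\sd(S)\to\infty$ would give $\pr(Y'=1\mid Z\ge0)\to0$, whereas $\NB(1,1)$ has mass $1/4$ at one.

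Hence $\sd(S)$ is bounded and $\sd(T)\to\infty$. Along a subsequence, $Y'$ converges to a Poisson variable with mean $\Lambda=e^S\one\{\tilde T>0\}$, where $\tilde T$ is the limit of $T/\sd(T)$. A Poisson mixture determines its mixing law. So $\Lambda$ is standard exponential given $Z\ge0$. But
\[
\pr(0<\Lambda<e^{-x}\mid Z\ge0)\le2\,\pr(S<-x)=o(e^{-x})\qquad(x\to\infty),
\]
a contradiction.
\end{proof}

We now fix $\varepsilon=\varepsilon_0/(1+\sqrt K)$. In every box or strip sample, $\Omega_{jj}\le K+2K^2/\varepsilon^2\le C$.

\begin{lemma}\label{lem:refine}
Let $\mathcal L\subset\Theta$ be a fixed list that contains a point within $\varepsilon$ of $\theta^*$. If $n\ge CR\log(p|\mathcal L|)$, then with high probability Algorithm~\ref{alg:est} satisfies (\ref{rate}) and the support inclusions of Theorem~\ref{thm:upper}.
\end{lemma}

\begin{proof}
Each strip sample has size at least $cn/R$. By the Dvoretzky--Kiefer--Wolfowitz inequality and a union bound, all empirical Kolmogorov distances are within $d_0$ of their population values. For the good candidate, $X^\top\Delta$ and $X^\top\theta^{*(2)}$ have standard deviations at most $(1+\sqrt K)\varepsilon=\varepsilon_0$ under $N(0,\Omega^{-1})$. Its population distance is thus at most $d_0$, and that of the selected candidate is at most $3d_0$. By Lemma~\ref{lem:geom}, the selected candidate satisfies
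\begin{equation}\label{pilot}
\|\Omega^{-1/2}\Delta\|_2\vee\|\Omega^{-1/2}\theta^{*(2)}\|_2\le C_0 .
\end{equation}

Condition on this candidate. From (\ref{thin}),
\[
\E[Y'^4\mid X]\le C(1+e^{4X^\top\Delta})(1+e^{-3X^\top\theta^{*(2)}}).
\]
Together with (\ref{pilot}) and $\Omega_{jj}\le C$, this bounds the variances of all $6p$ variables in (\ref{moments}) by $C$. With high probability, all their medians of means have error at most $C\sqrt{R\log p/n}$.

The arguments of $\Psi_j$ in (\ref{moments}) lie in a fixed compact set, and $|b_j/\sigma|\le\Omega_{jj}^{1/2}\le C$. The map in step 3 is therefore defined and Lipschitz on a neighborhood of the true moments, with radius and Lipschitz constant depending only on $K$. At the true moments it returns $(\theta_j^{*(1)},\theta_j^{*(2)})$. Hence $\|\widetilde\theta-\theta^*\|_\infty\le\lambda$. Soft thresholding then keeps every zero entry at zero, and has error at most $2\lambda$ on each of the at most $2s$ other entries.
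\end{proof}

The next lemma shows that one round of Algorithm~\ref{alg:list} halves the error.

\begin{lemma}\label{lem:step}
Let $\vt\in\Theta$, $r\in[\varepsilon,2R]$ and $\|\vt-\theta^*\|_2\le r$. With high probability, one of the points that replace $\vt$ in Algorithm~\ref{alg:list} is within $r/2$ of $\theta^*$.
\end{lemma}

\begin{proof}
The box sample has size $N\ge C_1r^3s\log p$, where $C_1$ can be made as large as we wish. We work under its law. Put $S=X^\top\theta^{*(1)}$, $T=X^\top\theta^{*(2)}$ and $\pi=\pr(Y>0)$. Both standard deviations are at most $(1+\sqrt K)r$. So
\[
\max\{1,\sd(S),\sd(T)\}\le C_2r,\qquad\pi\ge c/r,
\]
by the last assertion of Theorem~\ref{thm:first}. Define $\xi=\sqrt{\pi s\log(pN)/N}$. Since $r^3s\le Cp^{5/2}$, a large $C_1$ makes $\xi/\pi^2$ as small as we wish. In particular $N\pi\ge s\log(pN)$.

\medskip
\emph{(i). Sampling error.}
Let $G$ be a standard normal vector, of dimension at most two, whose coordinates have the same linear span as $S$ and $T$. Since $\cov(\Omega X,(S,T))=\theta^*$, we can write $\Omega X=BG+W$. The columns of $B$ lie in the column space of $\theta^*$. The vector $W$ is centered Gaussian and independent of $(G,Y)$, and $\var(W_j)\le C$. Let $g_y=\E[G\one\{Y>y\}]$, and let $\widehat g_y$ be its sample version. We claim that, with high probability,
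\begin{equation}\label{dev}
\sup_y\|\widehat m_y-B\widehat g_y\|_2\le C\xi,\qquad\sup_y\|\widehat g_y-g_y\|_2\le C\xi .
\end{equation}

At most $2N\pi$ counts are nonzero. Given all $(G_i,Y_i)$, each coordinate of $N^{-1}\sum_i\one\{Y_i>y\}W_i$ is then Gaussian with variance at most $C\pi/N$. There are at most $p(N+1)$ distinct such variables, so all are at most $C\xi/\sqrt s$ in absolute value. If $x$ has at most $m$ nonzero entries, then
\begin{equation}\label{top}
\|\mathcal T_m(z)-x\|_2\le2\sqrt{2m}\,\|z-x\|_\infty .
\end{equation}
Applying this with $x=B\widehat g_y$ and $m=2s$ proves the first bound.

For the second, let $H$ be the positive or negative part of a coordinate of $G$. Put $L=\log(e/\pi)$, and note that $L\le Cs$ because $r\le2K\sqrt s$. H\"older's inequality with exponent $2L$ gives $\E[H^m\one\{Y>0\}]\le\sqrt e\,\pi(2Lm)^{m/2}$. For each fixed $y$, Bernstein's inequality then bounds the deviation of the sample mean of $H\one\{Y>y\}$ by
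\[
C\sqrt{\pi L\log(pN)/N}+C\sqrt L\,\log(pN)/N\le C\xi,
\]
except with probability $(pN)^{-A-4}$. The sample and population means are both monotone in $y$, and the latter lies in $[0,1]$. Cut $[0,1]$ into $N$ equal intervals. It suffices to control the first and last $y$ whose population mean falls in each interval, allowing $y=\infty$. This costs an additional error $1/N\le\xi$, and (\ref{dev}) follows.

\medskip
\emph{(ii). Every $\widehat m_y$ is close to $V$.}
Let $d_1=\|m'\|_2$, let $d_2$ be the distance of $m''$ from $\operatorname{span}(m')$, and let $d_3$ be the distance of $\widehat m_y$ from $\operatorname{span}(m',m'')$. Suppose that $d_3>0$. By the choice of $m'$ and $m''$, we have $d_1\ge d_2\ge d_3$. Also, the triangular factor in the QR decomposition of $(m',m'',\widehat m_y)$ is $\operatorname{diag}(d_1,d_2,d_3)$ times a unit triangular matrix with entries in $[-1,1]$. The inverse of the latter has norm at most $3$. So the third singular value of $(m',m'',\widehat m_y)$ is at least $d_3/3$. By (\ref{dev}) this matrix is within $C\xi$ of a matrix of rank at most two. Hence $d_3\le C\xi$.

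\medskip
\emph{(iii). Both columns of $\theta^*$ are close to $V$.}
Let $u$ be any unit vector orthogonal to $V$. For a new observation from the box law, put $U=u^\top\Omega X/\sqrt K$. As $u$ is orthogonal to the columns of $\vt$, we have $u^\top\Omega u=u^\top\Sigma^{-1}u\le K$. Thus $\var(U)\le1$ and $\|B^\top u\|_2\le\sqrt K$. Steps (i) and (ii) give
\[
\sup_y|\E[U\one\{Y>y\}]|=K^{-1/2}\sup_y|u^\top Bg_y|\le C\xi<c_\delta\pi^2,\qquad\delta=\frac1{12\sqrt KC_2},
\]
provided that $C_1$ is large. By Theorem~\ref{thm:first}, condition (\ref{important}) must fail. Since $\cov(U,(S,T))=u^\top\theta^*/\sqrt K$, this means
\[
|u^\top\theta^{*(1)}|+|u^\top\theta^{*(2)}|\le r/12 .
\]
So the columnwise projection $P_V\theta^*$ is within $\sqrt2\,r/12\le r/8$ of $\theta^*$. It is also within $r$ of $\vt=P_V\vt$. Some point $h$ of the net therefore has $\|\vt+h-\theta^*\|_2\le r/4$, and (\ref{proj}) completes the proof.
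\end{proof}

\noindent\textbf{The proof of Theorem \ref{thm:upper}.}

\begin{proof}
In each case we verify the hypotheses of Lemma~\ref{lem:refine}, conditionally on the first part of the data.

\emph{(i).} A volume bound on each pair of supports gives $\log|\mathcal L|\le2s\log(CpR/\varepsilon)\le Cs\log p$.

\emph{(ii).} Initially $\|0-\theta^*\|_2\le2R$. There are $O(\log(eR))$ rounds, and each uses fresh data. Apply Lemma~\ref{lem:step} to one good candidate in each round. With high probability the final list contains a point within $\varepsilon$ of $\theta^*$. The block sizes decrease geometrically, so they sum to at most $CR^3s\log p$. Since $V\times V$ has dimension at most eight, each round multiplies the length of the list by at most an absolute constant. Hence $|\mathcal L|\le CR^C$, which is polynomial in $p$. Every candidate is processed in polynomial time.

\emph{(iii).} We modify Algorithm~\ref{alg:list} as follows. The known column of every candidate is fixed at its true value, and only the other column is updated. Each block has size $\lceil CRs\log p\rceil$. We use the strip sample $(\vt,r)$ if $\theta^{*(1)}$ is known, and the strip sample $(\vt,\varepsilon)$ if $\theta^{*(2)}$ is known. Let $\widehat m$ be $\mathcal T_{4s}$ applied to the sample mean of $\one\{Y'>0\}\Omega X$, and put $V=\operatorname{span}(\widehat m,b,\vt^{(1)},\vt^{(2)})$.

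Suppose that $\|\vt-\theta^*\|_2\le r$. Write $S'=X^\top\Delta$, $T=X^\top\theta^{*(2)}$ and $J(S',T)=\pr(Y'>0\mid X)$. Integration by parts on the half-space $b^\top X\ge0$ gives
\[
m:=\E[\one\{Y'>0\}\Omega X]=\Delta\,\E\partial_1J+\theta^{*(2)}\,\E\partial_2J+\gamma b
\]
for some scalar $\gamma$. Under $N(0,\Omega^{-1})$, one of $\sd(S')$ and $\sd(T)$ is at most one and the other is at most $Cr$. The event $\{|S'|\le1,|T|\le1\}$ is symmetric, so its probability is unchanged by conditioning on the half-space. By the inequality of \citet{sidak1967}, this probability is at least $\pr(|S'|\le1)\pr(|T|\le1)\ge c/r$. Lemma~\ref{lem:nb}(a) then gives $\E\partial_1J\ge c/r$ and $\E\partial_2J\ge c/r$.

The vector $m$ has at most $4s$ nonzero entries, and the coordinates being averaged are sub-Gaussian with bounded constants. By (\ref{top}), with high probability $\|\widehat m-m\|_2\le C\sqrt{s\log p/N}$, where $N$ is the size of the strip sample. The known column, $b$ and $\vt^{(1)}$ all lie in $V$. So the unknown column is within $Cr\sqrt{s\log p/N}\le r/8$ of $V$. The rest of the argument is as in (ii), with $O(\log(eR))$ blocks of equal size.
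\end{proof}

We turn to the lower bounds. For a fixed $v\in\mathcal V$ and a uniform $v'\in\mathcal V$, the overlap $sv^\top v'$ is an integer, and
\begin{equation}\label{overlap}
\pr(sv^\top v'\ge j)\le\binom sj\Big(\frac sp\Big)^j\le p^{-\kappa j}.
\end{equation}
Also $\|\theta_v-\theta_{v'}\|_2^2=4R^2(1-v^\top v')$. Hence an open ball of radius $R/2$ contains at most a fraction $p^{-\kappa s/2}$ of the points $\theta_v$. Let $f(y\mid x)$ be the mass function of $\NB(e^x,e^{-x})$. Lemma~\ref{lem:nb}(a) gives
\begin{equation}\label{slab}
1-f(0\mid x)\le Ce^{-|x|/2},\qquad f(0\mid x)\ge c .
\end{equation}

\noindent\textbf{The proof of Theorem \ref{thm:minimax}.}

\begin{proof}
We use the following form of Fano's inequality \citep[see][]{cgz2016}. Suppose that every open ball of radius $t$ has prior mass at most $q$. Then any estimator has error below $t$ with probability at most $(I+\log2)/\log(1/q)$, where $I$ is the mutual information between the parameter and the data.

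\emph{(i).} Let $f_u$ be the mass function of $\NB(1,k)$ with $k=e^u$. Direct differentiation gives
\[
\partial_u^2\log f_u(y)=\sum_{j=0}^{y-1}\Big\{\frac{kj}{(k+j)^2}-\frac k{(k+1)^2}\Big\}-k\log\Big(1+\frac1k\Big)+\frac k{k+1}+\frac k{(k+1)^2}.
\]
Its absolute value is at most $C(1+y)e^{u/2}$ for $u\le0$, and at most $C(1+y^2)e^{-u}$ for $u\ge0$. Under $f_t$ we have $\E Y=1$ and $\E Y^2=2+e^{-t}$. The score has mean zero, so Taylor's formula yields
\begin{equation}\label{kl}
\operatorname{KL}(f_{t+h}\,\|\,f_t)\le Ch^2e^{2|h|-|t|/2}.
\end{equation}

Let $s'=\lfloor s/2\rfloor$. Fix a vector $\alpha$ of norm $R/2$ with $s'$ equal nonzero entries. Let $w$ have $s'$ entries equal to $\beta/\sqrt{s'}$, placed uniformly outside $\spt(\alpha)$, where $0<\beta\le1/2$. Then $(0,\alpha+w)\in\Theta$. The variables $\alpha^\top X$ and $w^\top X$ are independent, and the density of the first is at most $C/R$. Averaging (\ref{kl}) bounds the divergence from the law with parameter $(0,\alpha)$, and gives $I\le Cn\beta^2/R$. As in (\ref{overlap}), an open ball of radius $\beta/2$ has prior mass at most $p^{-\kappa s'/2}$. Now take $\beta^2=c\min\{1,Rs\log p/n\}$.

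\emph{(ii).} Use the uniform prior on the points $\theta_v$. The covariates are independent of $v$, so $I$ is at most $n$ times the entropy of $Y$. Let $\pi_x=1-f(0\mid x)$. Jensen's inequality and (\ref{slab}) give
\[
\E[\log(1+Y)\mid x]\le\pi_x\log(1+e^x/\pi_x)\le Ce^{-|x|/4}.
\]
Here $x=Rv^\top X$ has density at most $1/R$. So $\pr(Y>0)$ and $\E\log(1+Y)$ are both at most $C/R$. Define a mass function by $q(0)=1-1/(2R)$ and $q(y)=1/\{2Ry(y+1)\}$ for $y\ge1$. The entropy of $Y$ is at most $-\E\log q(Y)\le C\log(eR)/R$. Fano's inequality with radius $R/2$ completes the proof.
\end{proof}

Both computational bounds follow from one estimate of the correlations between the likelihood ratios $L_v=dP_v/dQ$.

\begin{lemma}\label{lem:hermite}
Let $h_j$ be the orthonormal Hermite polynomials. Under $P_v$, put $U=v^\top X$, $\omega_j(y)=\E[h_j(U)\mid Y=y]$ and $\Lambda(\rho)=\sum_{j\ge1}\rho^j\,\E\omega_j(Y)^2$. Then
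\[
L_v=\sum_{j\ge0}\omega_j(Y)h_j(v^\top X)\ \text{ in }L^2(Q),\qquad\E_Q[L_vL_{v'}]=1+\Lambda(v^\top v').
\]
Moreover, $\Lambda(1)\le C$, and
\[
\Lambda(\rho)\le C\Big(\frac\rho{R^3}+\frac{\rho^2}R\Big)\qquad\text{for }0\le\rho\le\tfrac12 .
\]
\end{lemma}

\begin{proof}
We first show that $\sup_xf(y\mid x)\le Cy^{-3/2}$ for $y\ge1$. For $x\le0$ this follows from $\E[Y^2\mid x]\le3$. For $x\ge0$, put $k=e^{-x}\le1$, $q=1/(1+k^2)$ and $z=y(1-q)\ge yk^2/2$. Then
\[
f(y\mid x)=\frac ky\prod_{j=1}^{y-1}\Big(1+\frac kj\Big)\,q^y(1-q)^k\le\frac{ek}y\,z^ke^{-z}\le\frac{e\sqrt{2z}\,(1+z)e^{-z}}{y^{3/2}} .
\]
Consequently
\[
\E_QL_v^2=\sum_y\frac{\E f(y\mid RU)^2}{\E f(y\mid RU)}\le\sum_y\sup_xf(y\mid x)\le C .
\]
Expanding $L_v$ in Hermite polynomials for each fixed $y$ gives the first identity. The second follows from $\E[h_i(v^\top X)h_j(v'^\top X)]=\one\{i=j\}(v^\top v')^j$, and it gives $\Lambda(1)\le C$.

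For $j\ge1$ we have $\E[h_j(U);Y=0]=-\E[h_j(U);Y>0]$. The Cauchy--Schwarz inequality and (\ref{slab}) therefore give
\[
\E\omega_j(Y)^2\le\frac{\E[h_j(U)^2;Y>0]}{\pr(Y=0)}\le C\int h_j(u)^2\phi(u)e^{-R|u|/2}\,du .
\]
For $j=1$ this is at most $C/R^3$. For every $j$ it is at most $C/R$, by Cram\'er's inequality $|h_j(u)|\le1.09\,e^{u^2/4}$ \citep[22.14.17]{as1964}.
\end{proof}

\noindent\textbf{The proof of Theorem \ref{thm:hard}.}

\begin{proof}
In both parts $n\le p^2$ when $c$ is small, because $R^3s\le K^3p^{5/4}$.

\emph{(i).} Lemma~\ref{lem:hermite} and $R^2\le K^2s$ give $n\Lambda(d/s)\le1/4$. Fix a query $g$, and write $m_v=\E_{P_v}g$ and $m_0=\E_Qg$. Call $v$ bad if $m_0$ is not a valid answer under $P_v$. For a bad $v$,
\[
0<\var_Q(g)\le m_0(1-m_0)\le m_v(1-m_v)+|m_v-m_0|\le2n(m_v-m_0)^2 .
\]
Let $\mathcal W$ be the set of bad $v$ for which $m_v-m_0$ has a given sign. Suppose that it makes up a fraction $q>0$ of $\mathcal V$. Average the identity $m_v-m_0=\E_Q[(L_v-1)(g-m_0)]$ over $\mathcal W$. The Cauchy--Schwarz inequality and (\ref{overlap}) give
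\[
\frac1{2n}\le\frac1{|\mathcal W|^2}\sum_{v,v'\in\mathcal W}\Lambda(v^\top v')\le\Lambda(d/s)+\frac{Cp^{-\kappa d}}{q^2}.
\]
Hence $q\le Cp^{1-\kappa d/2}$.

Let the oracle answer $\E_Qg$ whenever this is valid. Fix the internal randomness of the algorithm, and run it with the answers $\E_Qg$. The fraction of $v$ that are bad for one of its queries is at most $Cp^{1-\kappa d/4}\le C/p$. For all other $v$ the output is one fixed matrix. It is at distance less than $R/2$ from at most a fraction $p^{-\kappa s/2}\le1/p$ of the points $\theta_v$. Averaging over the internal randomness proves the claim.

\emph{(ii).} The statistics of degree at most $D$ form a closed subspace of $L^2(Q^n)$. By Lemma~\ref{lem:hermite}, the projection of $\prod_iL_v(X_i,Y_i)$ on it is
\[
\sum_{j_1+\cdots+j_n\le D}\ \prod_{i=1}^n\omega_{j_i}(Y_i)h_{j_i}(v^\top X_i).
\]
Let $\Xi(\rho)$ be the power series $(1+\Lambda(\rho))^n$ truncated after degree $D$. The projections for $v$ and $v'$ have inner product $\Xi(v^\top v')$. For independent uniform $v$ and $v'$, the Cauchy--Schwarz inequality gives
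\[
|\E_{\overline P}F-\E_{Q^n}F|^2\le\var_{Q^n}(F)\,\{\E\,\Xi(v^\top v')-1\}.
\]
All coefficients of $\Xi$ are nonnegative, and $\Xi(0)=1$. Let $j_0=\lceil4D/\kappa\rceil$, which is at most $s/2$ when $c$ is small. For $1\le j\le j_0$,
\[
\log\Xi(j/s)\le n\Lambda(j/s)\le Cjn\Big(\frac1{R^3s}+\frac{j_0}{Rs^2}\Big)\le\frac\kappa2\,j\log p .
\]
For larger overlaps we use $\Xi(1)\le p^{2D}(1+\Lambda(p^{-2}))^n\le Cp^{2D}$. By (\ref{overlap}),
\[
\E\,\Xi(v^\top v')-1\le\sum_{j\ge1}p^{-\kappa j/2}+Cp^{2D-\kappa j_0}\le Cp^{-\kappa/2}.\qedhere
\]
\end{proof}

\noindent\textbf{The proof of Corollary \ref{col:unit}.}

\begin{proof}
Apply Theorem~\ref{thm:upper} with $R=K\sqrt s$. At the stated sample sizes, with a large enough constant, the entrywise error is below $1/K$. So no nonzero entry is missed, and no zero entry is selected. For the lower bounds take $R=\sqrt s$. The nonzero entries of $\theta_v$ are then $\pm1$, and the support determines $\theta_v$. The claims follow from Theorem~\ref{thm:hard}(i) and the proof of Theorem~\ref{thm:minimax}(ii).
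\end{proof}

\end{document}
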